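# MINIMAX ESTIMATION AND DYNAMIC MODEL SELECTION FOR A SMOOTH EDGE IN A ROUGH TIME-VARYING NETWORK

Claude

*Autonomous unpublished manuscript*

*Abstract:* One association in a time-varying network may change smoothly while the variances and the other associations fluctuate rapidly. We estimate one partial correlation function, and the time region on which it vanishes, from $N$ independent observations at random times. The number $p$ of nodes is fixed, the covariance matrix is well conditioned, and the distribution satisfies only a moment condition. The target has Hölder smoothness $\beta$, and the covariance matrix has smoothness $0<\gamma\le\min(\beta,1)$. For $p\ge3$ and sampling densities of bounded variation that are bounded away from zero, we determine the minimax rates for $L_2$ estimation, uniform estimation and null-region recovery. The $L_2$ rate $N^{-\beta/(2\beta+1)}$ is attainable exactly when $\gamma\ge\beta/(4\beta+2)$. If the sampling density is only bounded above and below, the rates are unchanged for $\gamma\ge\beta/(12\beta+6)$. Below this second threshold, and for $p\ge6$, a polynomially slower third regime appears, and we determine its exponent.

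*Key words and phrases:* Dynamic network; Minimax rate; Model selection consistency; Partial correlation; Rough design.

## 1. Introduction

Brain imaging, genomic and social studies record many variables over time in order to learn when two of them are directly associated. The partial correlation measures such an association, but it depends on the entire covariance matrix. It therefore matters how regular the rest of a network must be before one edge can be followed accurately.

Xue, Shu and Qu (2020) estimate the partial correlation functions of a fixed-dimensional network by locally penalized splines. With $N$ observations and $N_n$ knots, their Theorem 2 bounds the $L_2$ error by $O_p\{(N_n/N)^{1/2}+N_n^{-1}\}$, which is at best $N^{-1/3}$. Their Theorem 3 shows, without a rate, that the null regions are recovered consistently. They require all partial correlations to be differentiable and each nonempty null region to be a single interval. They also assume an estimator of the diagonal of the concentration matrix with uniform error $(N_n\log N/N)^{1/2}$.

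Other work on smoothly varying networks includes Zhou, Lafferty and Wasserman (2010) and Chen et al. (2022). Lu, Kolar and Liu (2018) obtain minimax uniform rates for nonparanormal networks when all entries of the inverse correlation matrix and the sampling density are twice differentiable. These papers allow high dimension, which we do not, but they require the whole matrix to be smooth.

Rough nuisance functions are better understood in problems with quadratic structure. For variance function estimation, Wang et al. (2008) found the threshold $\gamma=\beta/(4\beta+2)$. Shen et al. (2020), whose result is closest to ours, found a two-regime rate under a univariate random design, and it needs no smoothness of the design density. Kennedy et al. (2024) obtain related rates for treatment effects. Aronow and Lopatto (2026) identify the minimax exponent for a constant variance under rough multivariate designs.

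A partial correlation is not a quadratic function of the covariance matrix, and this changes the answer. Put $\nu=2+1/\beta$. Under the conditions of Section 4, which include independent observations and fixed $p$, the minimax $L_2$ error is $N^{-a}$ with $a$ as follows.

| Smoothness of the covariance matrix | Density also of bounded variation | Density only bounded above and below |
|---|---|---|
| $\gamma\ge 1/(2\nu)$ | $1/\nu$ | $1/\nu$ |
| $1/(6\nu)\le\gamma<1/(2\nu)$ | $4\gamma/(2\gamma\nu+1)$ | $4\gamma/(2\gamma\nu+1)$ |
| $0<\gamma<1/(6\nu)$ | $4\gamma/(2\gamma\nu+1)$ | $10\gamma/(2\gamma\nu+3)$ |

The last entry is sharp up to a factor $N^{o(1)}$ for $p\ge6$. The others are sharp up to constants for $p\ge3$. The same exponents govern uniform estimation and the recovery of null regions of arbitrary shape. For example, a Lipschitz edge can be estimated at rate $N^{-1/3}$ when the rest of the network is only $1/6$-Hölder. The third regime has no counterpart in the univariate theory of Shen et al. (2020).

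Our estimator uses unbiased estimates of Taylor terms around a pilot, an idea developed by Birgé and Massart (1995), Robins et al. (2008) and Tchetgen et al. (2008). Our last lower bound perturbs the design density jointly with the nuisance function, a strategy for which we credit Aronow and Lopatto (2026). The additional ingredients are a reduction of the Taylor polynomial to degree two and a matching construction that hides an edge in a cubic interaction.

Section 2 introduces the model, and Section 3 describes the estimator. Section 4 states the theory, and Section 5 discusses its limits. The proofs are in the Supplementary Materials.

## 2. Time-varying networks

Suppose $n$ subjects are each measured at $m$ random times in $[0,1]$, and put $N=nm$. We take the $N$ pairs $(T_k,Y_k)\in[0,1]\times\mathbb R^p$ to be independent and identically distributed. This corresponds to the assumption of Xue, Shu and Qu (2020) that the errors are independent over time. The time $T$ has density $f$. Given $T=t$, the vector $Y$ has mean zero and covariance matrix $\Sigma(t)$.

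Fix two nodes, labelled 1 and 2. Their partial correlation and its null region are
$$\rho(t)=\Phi\{\Sigma(t)\},\qquad \Phi(\Sigma)=-\frac{(\Sigma^{-1})_{12}}{\{(\Sigma^{-1})_{11}(\Sigma^{-1})_{22}\}^{1/2}},\qquad E=\{t:\rho(t)=0\}.$$

Write $X_k=Y_kY_k^\top$. Call a function *multi-affine* if it is affine in each argument separately. Given the times, the mean of a multi-affine function of distinct $X_k$ is obtained by replacing each $X_k$ with $\Sigma(T_k)$. We therefore approximate $\Phi$ by multi-affine functions.

Let $P_D$ be a Taylor polynomial of $\Phi$ of degree $D\ge3$. Introduce auxiliary matrices $Z_{d,1},\dots,Z_{d,d}$ for $3\le d\le D$. For $d=D,\dots,3$, let $\Lambda_d$ be the symmetric $d$-linear form that gives the degree-$d$ part of $P_d$, and set
$$S_d(x)=\Lambda_d[x-Z_{d,1},\dots,x-Z_{d,d}],\qquad P_{d-1}=P_d-S_d. \tag{2.1}$$
Each step lowers the degree in $x$ and uses new auxiliary matrices. Hence $P_2$ is quadratic in $x$, all coefficients are multi-affine in the auxiliary matrices, and $P_D=P_2+\sum_{d=3}^DS_d$.

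For a polynomial $Q$ of degree at most $d$, let $Q^{[d]}$ be its polar form, the symmetric multi-affine function with $Q^{[d]}(x,\dots,x)=Q(x)$. For $d=2,3$, expansion around the average $\bar x$ gives
$$Q^{[d]}(x_1,\dots,x_d)=\frac1d\sum_iQ(x_i)-\frac1{2(d-1)}\sum_i\nabla^2Q(\bar x)[x_i-\bar x,x_i-\bar x]. \tag{2.2}$$

## 3. Implementations

### 3.1 Algorithms

There are two versions of the estimator. The *regular* version is for densities of bounded variation, and the *rough* version is for densities that are only bounded above and below.

Given a target accuracy $\epsilon$, put
$$\delta=\epsilon^{1/(2\gamma)},\quad \pi_2=\min(1,N\delta),\quad \pi_3=\min(1,N^3\delta^2),\quad D=\max(3,\lceil\beta/\gamma\rceil).$$
Divide $[0,1]$ into $J=\lceil\epsilon^{-1/\beta}\rceil$ equal *intervals*, and each interval into $n_0=\lceil N/J\rceil$ equal *cells*. Cell $h$ has midpoint $t_h$ and length $w\asymp1/N$. On each interval, let $\mathbf b(t)$ be the monomial basis of degree $\lceil\beta\rceil-1$, with the interval rescaled to $[0,1]$. Let $\mathcal C$ be the set of symmetric matrices with eigenvalues in $[1/M,M]$.

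**Algorithm 1** (preliminary estimator $\tilde\rho_\epsilon$).

1. On each interval $I$, average the $X_k$ from the first half of the sample, and project the average onto $\mathcal C$ in Frobenius norm. Call the result $\Sigma_I$, using the identity if there are no observations. Let $P_D$ be the Taylor polynomial of $\Phi$ at $\Sigma_I$.

2. Draw $N'\sim\mathrm{Poisson}(N/4)$. Retain the first $N'$ observations of the second half, or all of them if there are fewer.

3. If cell $h$ has fewer than $K_0=3+\sum_{d=3}^Dd$ retained observations, set $W_h=R_h=0$. Otherwise label its first three observations $(T_i,X_i)$, $i=1,2,3$, and the following ones $(T_{d,j},Z_{d,j})$. Form (2.1).

   *Regular version.* Let $k_2=\lceil\pi_2^{-1}\rceil$ and $k_3=\lceil\pi_3^{-1/2}\rceil$. For $d=2,3$, let $\mathcal E_d$ be the event that $T_1,\dots,T_d$ lie in the same one of $k_d$ equal parts of the cell. Set
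   $$W_h=1,\qquad R_h=k_21_{\mathcal E_2}P_2^{[2]}(X_1,X_2)+k_3^21_{\mathcal E_3}S_3^{[3]}(X_1,X_2,X_3).$$

   *Rough version.* Set
   $$W_h=\frac{1\{|T_1-T_2|\le w\pi_2,\ |T_1-T_{3,1}|\le w\pi_3\}}{\pi_2\pi_3},\qquad R_h=W_hP_2^{[2]}(X_1,X_2).$$

4. On $I$, with sums over its cells, put $G_I=n_0^{-1}\sum_hW_h\mathbf b(t_h)\mathbf b(t_h)^\top$ and
$$\tilde\rho_\epsilon(t)=\mathbf b(t)^\top G_I^{-1}n_0^{-1}\sum_h\mathbf b(t_h)R_h.$$
Set the estimate to zero if $G_I$ is singular.

The regular version estimates the quadratic and cubic parts from separate events. The rough version needs two events to occur together, so their probabilities multiply.

### 3.2 Tuning parameters selection

For $1\le x\le\log N$, define
$$\epsilon_1(x)=\Big(\frac xN\Big)^{1/\nu},\qquad \epsilon_2(x)=\Big(\frac x{N^2}\Big)^{2\gamma/(2\gamma\nu+1)},\qquad \epsilon_3(x)=\Big(\frac x{N^5}\Big)^{2\gamma/(2\gamma\nu+3)}.$$
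Let $\epsilon_*=\max(\epsilon_1,\epsilon_2)$ in the regular case and $\epsilon_*=\max(\epsilon_1,\epsilon_2,\epsilon_3)$ in the rough case. Put
$$\alpha_N=\epsilon_*(1),\qquad\tau_N=\epsilon_*(\log N).$$
We have $\epsilon_2\le\epsilon_1$ when $\gamma\ge1/(2\nu)$, and $\epsilon_3\le\epsilon_2$ when $\gamma\ge1/(6\nu)$.

Let $\lambda_N=C_0\tau_N$, with $C_0$ from Theorem 1. The final estimator $\hat\rho(t)$ is zero if $|\tilde\rho_{\tau_N}(t)|\le\lambda_N$. Otherwise it is the point of $[\tilde\rho_{\tau_N}(t)-\lambda_N,\tilde\rho_{\tau_N}(t)+\lambda_N]$ nearest to $\tilde\rho_{\alpha_N}(t)$. Write $\hat E=\{t:\hat\rho(t)=0\}$.

## 4. Asymptotic theory

Fix $p$, $\beta>0$, $0<\gamma\le\min(\beta,1)$, $L>0$, $M\ge2$ and $\kappa>\nu$. We use the following conditions.

**A1:** For all $t$, $\Sigma(t)\in\mathcal C$, and every coordinate of $Y$ has conditional $L_{2\kappa}$ norm at most $M$ given $T=t$.

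**A2:** The derivatives of $\rho$ of orders $0,\dots,q=\lceil\beta\rceil-1$ are bounded by $L$, and $|\rho^{(q)}(t)-\rho^{(q)}(s)|\le L|t-s|^{\beta-q}$.

**A3:** $\|\Sigma(t)-\Sigma(s)\|\le L|t-s|^\gamma$.

**A4:** $1/M\le f\le M$.

**A5:** The total variation of $f$ is at most $M$.

The *rough model* consists of the distributions satisfying A1–A4. The *regular model* also requires A5. Each model is used with the corresponding version of the estimator and of $\alpha_N,\tau_N$.

Conditions A1, A4 and A5 follow, for a suitable $M$, from C3 and C4 of Xue, Shu and Qu (2020). Condition A2 concerns only the edge of interest. Condition A3 replaces their C2, which postulates a pilot estimator. It is not a logical consequence of C2, but it permits diagonals far too rough to be estimated with the accuracy that C2 demands when $N_n\asymp N^{1/3}$.

**Theorem 1.** *In either model, uniformly over the model,*
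$$\|\tilde\rho_{\alpha_N}-\rho\|_2=O_p(\alpha_N),\qquad P\big(\|\tilde\rho_{\tau_N}-\rho\|_\infty\le C_0\tau_N\big)\to1,$$
*where $C_0$ depends only on the fixed constants.*

**Theorem 2.** *In either model, with probability tending to one uniformly, $\|\hat\rho-\rho\|_\infty\le2\lambda_N$, the signs of $\hat\rho$ and $\rho$ agree outside $\hat E$, and*
$$E\subset\hat E\subset\{t:|\rho(t)|\le2\lambda_N\}.$$
*If in addition $\mathrm{Leb}\{0<|\rho|\le u\}=O\{1/\log(1/u)\}$ as $u\downarrow0$, then $\|\hat\rho-\rho\|_2=O_p(\alpha_N)$.*

For fixed $\rho$, the sets $\{0<|\rho|\le2\lambda_N\}$ shrink to the empty set. Thus null-region consistency holds with no condition on the shape of $E$. Suppose that $|\rho(t)|\ge c\,\mathrm{dist}(t,E)$, as under C6 of Xue, Shu and Qu (2020). Then $\hat E$ lies within distance $O(\tau_N)$ of $E$, and the last condition of Theorem 2 holds.

Say that a set estimator $\check E$ has *resolution* $u$ if $E\subset\check E\subset\{|\rho|\le u\}$. An estimator with uniform error at most $u/2$ yields such a set by thresholding. Lower bounds on resolution therefore also apply to the uniform error.

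**Theorem 3.** *Let $p\ge3$. There is $c>0$ such that, in the regular model and for all large $N$,*
$$\inf_{\check\rho}\sup P(\|\check\rho-\rho\|_2\ge c\alpha_N)\ge\tfrac18,\qquad \inf_{\check E}\sup P(\check E\text{ lacks resolution }c\tau_N)\ge\tfrac18.$$
*This holds even if $f$ is known to be uniform.*

For $\gamma\ge1/(6\nu)$, Theorem 3 also settles the rough model, which is larger and has the same upper bounds. The next theorem treats the remaining range.

**Theorem 4.** *Let $p\ge6$, $\gamma<1/(6\nu)$ and $\eta>0$, and put $u_N=N^{-10\gamma/(2\gamma\nu+3)-\eta}$. In the rough model, for all large $N$,*
$$\inf_{\check\rho}\sup P(\|\check\rho-\rho\|_2\ge u_N)\ge\tfrac18,\qquad \inf_{\check E}\sup P(\check E\text{ lacks resolution }u_N)\ge\tfrac18.$$

Consequently, for $p\ge6$, removing A5 changes the minimax exponent if and only if $\gamma<\beta/(12\beta+6)$. The densities used to prove Theorem 4 converge uniformly to one.

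## 5. Discussion

A smooth edge can be estimated and selected at its own optimal rate even when the network around it is much rougher. Below the first threshold, the quadratic part of the partial correlation determines the rate. Below the second, the cubic part also matters, unless the sampling density is regular.

The results concern a new estimator and make no claim about the penalized spline itself. The tuning uses the constants of the model, and we report no numerical study. We do not treat dependence within subjects or growing $p$. In the third regime, subpolynomial factors and networks with fewer than six nodes remain open. The lower bounds use non-Gaussian distributions, as A1 permits.

## Supplementary Materials

Constants $c,C$ do not depend on $N$ or on the distribution within the model.

### S1. Proofs of Theorems 1 and 2

Let $\epsilon=\epsilon_*(x)$ with $x\in\{1,\log N\}$. Put $\pi=\pi_2$ in the regular case and $\pi=\pi_2\pi_3=\min(1,N\delta,N^4\delta^3)$ in the rough case. The definition of $\epsilon_*$ gives $N\pi\epsilon^\nu\ge x$ and $N^2\delta\ge1$. Hence
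$$\pi_2\le\pi_3,\qquad N^{-4\gamma}\le\epsilon,\qquad N^{-\min(\beta,1)}\le\epsilon,\qquad N\pi/J\ge cx\epsilon^{-2}. \tag{S.1}$$

We use the Fuk–Nagaev inequality (Nagaev 1979). For independent centered variables and $\kappa\ge2$,
$$P\Big(\Big|\sum V_i\Big|>u\Big)\le Cu^{-\kappa}\sum\mathbb E|V_i|^\kappa+2\exp\Big(-cu^2\Big/\sum\mathbb EV_i^2\Big).$$
Suppose that on each interval we average at least $cN/J$ independent variables with $\mathbb E|V_i|^a\le C\pi^{1-a}$ for $a=2,\kappa$. The inequality and (S.1) show that
$$\text{all }J\text{ averages are within }C\epsilon(\log N/x)^{1/2}\text{ of their means}, \tag{S.2}$$
except with probability at most
$$CJ\{(N\pi/J)^{1-\kappa/2}+N^{-2}\}\le C\epsilon^{\kappa-\nu}+C/N\to0.$$

Step 2 of the algorithm runs out of observations with probability tending to zero. We may therefore analyze an untruncated Poisson sample. Its cells are independent, and each contains at least $K_0$ observations with probability at least $c$.

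**Lemma 1.** *With probability tending to one, the first half of the sample is such that, conditionally on it,*
$$c\le\mathbb EW_h\le C,\qquad|\mathbb ER_h-\rho(t_h)\mathbb EW_h|\le C(\epsilon+o_h),\qquad\mathbb E(W_h^a+|R_h|^a)\le C\pi^{1-a}$$
*for all $h$ and $a=2,\kappa$. Here $o_h$ is the oscillation of $f$ on cell $h$ in the regular case, and zero in the rough case.*

*Proof.* With probability tending to one, every interval contains at least $cN/J$ observations from the first half. Apply (S.2) conditionally on their times. Since projection onto $\mathcal C$ is a contraction, A3 gives
$$\max_I\sup_{t\in I}\|\Sigma_I-\Sigma(t)\|\le C\epsilon^{\gamma/\beta}(\log N)^{1/2}.$$
The function $\Phi$ is smooth on the convex compact set $\mathcal C$, and $D+1>\beta/\gamma$. Using (S.1), we obtain for $t$ in cell $h$
$$P_D\{\Sigma(t)\}=\rho(t_h)+O(\epsilon). \tag{S.3}$$

Condition on the times in a cell with at least $K_0$ observations. The polar forms in the algorithm are multi-affine with bounded coefficients, so A1 bounds their conditional moments of order $\kappa$. By A4, the events $\mathcal E_2$, $\mathcal E_3$ and the event in the rough version have probabilities of orders $\pi_2$, $\pi_3$ and $\pi_2\pi_3$. This proves the first and third assertions.

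To compute conditional means, replace every observed matrix by $\Sigma$ at its time. All these matrices are within $Cw^\gamma$ of each other. Thus $S_d\{\Sigma(t)\}=O(N^{-4\gamma})=O(\epsilon)$ for $d\ge4$, and (S.3) becomes
$$(P_2+S_3)\{\Sigma(t)\}=\rho(t_h)+O(\epsilon). \tag{S.4}$$
In both versions, the last term of (2.2) for $P_2$ is $O\{(w\pi_2)^{2\gamma}\}=O(\epsilon)$ on the relevant event.

In the rough version, $T_1$ and $T_2$ are both within $2w\pi_3$ of $T_{3,1}$. Hence
$$|S_3\{\Sigma(T_i)\}|\le C(w\pi_3)^\gamma w^{2\gamma}\le C\epsilon,\qquad i=1,2.$$
Together with (2.2) and (S.4), this proves the second assertion.

In the regular version, $\|\nabla^2S_3(\bar x)\|\le Cw^\gamma$. On $\mathcal E_3$, the last term of (2.2) for $S_3$ is therefore $O\{w^\gamma(w/k_3)^{2\gamma}\}=O(\epsilon)$. Suppose first that the times are uniform on the cell. Then $P(\mathcal E_d)=k_d^{1-d}$, and each of $T_1,\dots,T_d$ is uniform given $\mathcal E_d$. Given the auxiliary times, the mean of $R_h$ is thus the cell average of (S.4), up to $O(\epsilon)$. For general $f$, the joint density of the $K_0$ times relative to the uniform one is $1+O(o_h)$. The conditional mean of $R_h$ has bounded $L_1$ norm, so its expectation changes by $O(o_h)$. ∎

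*Proof of Theorem 1.* By Lemma 1 and (S.2), all $G_I$ have smallest eigenvalue at least $c$ with probability tending to one. Let $g_I$ be the Taylor polynomial of $\rho$ of degree $q$ on $I$, so that $|g_I-\rho|\le C\epsilon$ there. Then
$$\tilde\rho_\epsilon-g_I=\mathbf b^\top G_I^{-1}\xi_I,\qquad\xi_I=n_0^{-1}\sum_h\mathbf b(t_h)\{R_h-W_hg_I(t_h)\}.$$
Since $\sum_ho_h\le M$ and $n_0^{-1}\le C\epsilon^2$, Lemma 1 gives $\|\mathbb E\xi_I\|\le C\epsilon$ and $\mathbb E\|\xi_I-\mathbb E\xi_I\|^2\le C\epsilon^2/x$. For $x=1$, apply Markov's inequality to $J^{-1}\sum_I\|\xi_I\|^2$. For $x=\log N$, (S.2) gives $\max_I\|\xi_I\|\le C\epsilon$. ∎

*Proof of Theorem 2.* On the event in Theorem 1, the interval $\tilde\rho_{\tau_N}(t)\pm\lambda_N$ contains both $\rho(t)$ and $\hat\rho(t)$. It contains zero exactly when $t\in\hat E$. This gives the uniform bound, the signs and the inclusions. Projection onto this interval does not increase the error, so
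$$\|\hat\rho-\rho\|_2\le\|\tilde\rho_{\alpha_N}-\rho\|_2+2\lambda_N\big[\mathrm{Leb}\{0<|\rho|\le2\lambda_N\}\big]^{1/2}.$$
Finally, $\tau_N\le\alpha_N(\log N)^{1/2}$ and $\log(1/\lambda_N)\asymp\log N$. ∎

### S2. Proof of Theorem 3

Let $p_0$ be the law of $p$ independent variables taking the values $0,\sqrt2,-\sqrt2$ with probabilities $\frac12,\frac14,\frac14$. Put
$$g(\Sigma,y)=1+\sum_{i\le j}(\Sigma-\mathrm{Id})_{ij}(yy^\top-\mathrm{Id})_{ij}.$$
The functions $(yy^\top-\mathrm{Id})_{ij}$, $i\le j$, are even, centered and orthonormal under $p_0$. For $\Sigma$ near the identity, $g(\Sigma,\cdot)p_0$ is therefore a distribution with mean zero and covariance $\Sigma$, and it satisfies A1.

We work with a Poisson process of intensity $2Nf(t)g\{\Sigma(t),y\}\,dt\,p_0(dy)$, where $f=1+o(1)$ uniformly. With probability tending to one it contains an independent sample of size $N$ with design density $f/\int f$. Lower bounds thus transfer to the original experiment with a loss of $o(1)$ in probability.

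Fix a smooth $\varphi$ with values in $[0,1]$, support in $[\frac14,\frac34]$ and $\varphi(\frac12)=1$. Divide $[0,1]$ into $J=\lfloor c_0\epsilon^{-1/\beta}\rfloor$ equal intervals, and let $\theta_I$ be $\epsilon\varphi^2$ rescaled to $I$. For small $c_0$, every sum of distinct bumps satisfies A2 and has $\gamma$-Hölder constant as small as we wish.

**Lemma 2.** *Suppose that for each $I$ and $a\in\{0,1\}$ there is a prior for $(f,\Sigma)$ on $I$ under which $\rho=a\theta_I$. Suppose also that all concatenations belong to the model once $f$ is normalized. Let $Q_{I,a}$ be the resulting law of the Poisson data on $I$, and let $J\to\infty$.*

*(i) If $\mathrm{TV}(Q_{I,0},Q_{I,1})\le\frac12$ for all $I$, then every estimator has $L_2$ error at least $c\epsilon$ with worst-case probability at least $\frac17$.*

*(ii) If that condition holds, or if $\mathrm{KL}(Q_{I,0}\|Q_{I,1})\le\frac14\log J$ for all $I$, then every set estimator lacks resolution $\epsilon/2$ with worst-case probability at least $\frac14$ for large $J$.*

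*Proof.* Draw the labels $a_I$ independently and uniformly. Every guess of $a_I$ is wrong with probability at least $\frac14$. The fraction of wrong guesses is therefore at least $\frac18$ with probability at least $\frac17$. For minimum-distance guesses based on $\check\rho$, each mistake contributes at least $c\epsilon^2/J$ to the squared error. This proves (i).

A set of resolution $\epsilon/2$ reveals all labels through the interval midpoints, which gives (ii) under the first condition. Under the second, take the $J$ hypotheses with exactly one zero label, and compare them with the hypothesis in which all labels are one. Fano's inequality (Tsybakov 2009, Chapter 2) bounds the error probability below by $1-(\frac14\log J+\log2)/\log J$. ∎

*Proof of Theorem 3.* Take $f=1$. Let $F$ be the matrix with ones in positions $(1,2)$ and $(2,1)$ and zeros elsewhere. For $a=1$, use $\Sigma=\mathrm{Id}+\theta_IF$. Using $\Sigma=\mathrm{Id}$ for $a=0$ gives
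$$\mathrm{KL}\le CN\epsilon^2/J\le CN\epsilon^\nu. \tag{S.5}$$

If $\gamma<1/(2\nu)$, we use a second null prior. Put $\delta=C_1\epsilon^{1/(2\gamma)}$, so that $\delta=o(1/J)$. Let $v(u)=\cos(\pi u/2)1\{|u|\le1\}$, take independent random signs $\xi_j$, and set
$$Z(t)=\theta_I(t)^{1/2}\sum_j\xi_jv(t/\delta-j).$$
Let $\Sigma_{13}=\Sigma_{23}=Z$ and $\Sigma_{12}=Z^2$, with the other entries as in the identity. Then $\rho=0$, and A3 holds for large $C_1$. Since $\sum_jv(u-j)^2=1$, the difference $Z^2-\theta_I$ is linear in the products $\xi_j\xi_{j+1}$.

Let $Z'$ be an independent copy of $Z$. The second-moment formula for Poisson likelihood ratios gives
$$1+\chi^2(Q_{I,0}\|Q_{I,1})=\mathbb E\exp\Big[2N\int_I\{w_1ZZ'+w_2(Z^2-\theta_I)(Z'^2-\theta_I)\}\,dt\Big],$$
with bounded deterministic functions $w_1,w_2$. The cross terms vanish because they are odd in $y_3$.

Given $Z'$, the exponent has the form $\sum a_j\xi_j+\sum b_j\xi_j\xi_{j+1}$, with $O\{1/(J\delta)\}$ coefficients of size $O(N\epsilon\delta)$. Each of the two sums involves independent signs. The Cauchy–Schwarz inequality and $\cosh u\le e^{u^2/2}$ yield
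$$\mathrm{KL}\le\log(1+\chi^2)\le CN^2\epsilon^2\delta/J\le CN^2\epsilon^{\nu+1/(2\gamma)}. \tag{S.6}$$

Take $\epsilon$ to be a small multiple of $\epsilon_*(x)$. By (S.5) or (S.6), the divergence is at most an arbitrarily small multiple of $x$. Apply Lemma 2(i) with $x=1$, using Pinsker's inequality, and Lemma 2(ii) with $x=\log N$. ∎

### S3. Proof of Theorem 4

It suffices to prove $\mathrm{TV}(Q_{I,0},Q_{I,1})\to0$ in Lemma 2 for every sufficiently small $\eta>0$, with
$$\delta=N^{-5/(2\gamma\nu+3)},\qquad\epsilon=N^{-\eta}\delta^{2\gamma},\qquad\ell=N^{-1-\eta/5}.$$
Constants are absorbed by decreasing $\eta$. Since $2\gamma\nu<\frac13$, we have
$$\ell^2\le\delta\le\ell=o(1/J),\qquad\epsilon^2\delta^3/J\le CN^{-5-\nu\eta}. \tag{S.7}$$
Fix $K$ such that $(8N\ell)^K\le N^{-8}$ for large $N$. Constants may now depend on $\eta$ and $K$.

Cover the line by two *layers* of *blocks* of length $\ell$, the second shifted by $\ell/2$. The hat functions on these blocks sum to one. Keep the blocks that meet the support of $\theta_I$, all of which lie inside $I$. Let $\theta_B$ be $\theta_I$ times the hat function on $B$. We first construct two priors on a single block.

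**States.** A *state* is a pair $\omega=(f,A)$ of bounded functions on $B$. Here $f>0$, and $A(t)$ is an invertible $4\times4$ matrix whose first two columns are those of the identity, with $A=\mathrm{Id}$ at the endpoints. States are multiplied pointwise, which defines a convolution $*$ of measures on states. All measures below are images of finite measures on Euclidean parameter sets. Put
$$\Sigma_{\omega,s}(t)=A(t)A(t)^\top+s\theta_B(t)F,\qquad0\le s\le1.$$
We have $AFA^\top=F$. The Schur complement of the last two coordinates in $\Sigma_{\omega,s}$ has unit diagonal and off-diagonal entry $s\theta_B$.

For $k\le K$, times $t_1,\dots,t_k\in B$ and arbitrary affine functions $g_1,\dots,g_k$, define
$$\mathcal M(\omega,s)=\prod_{i=1}^kf(t_i)\,g_i\{\Sigma_{\omega,s}(t_i)\},\qquad\mathcal M(\Pi,s)=\int\mathcal M(\omega,s)\,d\Pi(\omega).$$
We shall reproduce the derivative of $\mathcal M$ in $s$ by a signed change of state, except on rare configurations of times.

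**Patterns.** A *pattern* is a vector $r=(r_1,\dots,r_{k-1})$ of integer powers of two in $[N^{-10},\ell]$. It is *admissible* if one of the following holds:

- (a) $r_l\ge\delta$ for all $l$;
- (b) $\prod_{l\ne l_0}(r_l/\ell)\ge\delta^2/\ell^3$ for some $l_0$.

Let $\psi_u$ be the piecewise linear hat function with knots $u,2u,4u$ and height one. For ordered times put
$$\Psi(t_1,\dots,t_k)=\sum_{r\text{ admissible}}\ \prod_{l<k}\psi_{r_l}(t_{l+1}-t_l),$$
and extend $\Psi$ symmetrically. Set $\Psi=1$ for $k\le1$.

The dyadic hats form a partition of unity, so $0\le\Psi\le1$. If $\Psi<1$, there are two possibilities. Either some gap is below $4N^{-10}$, or some gap is below $4\delta$ and the product of the other gaps, each divided by $\ell$, is below $4^K\delta^2/\ell^3$. Integration over the gaps gives
$$\ell^{-k}\,\mathrm{Leb}\{\Psi<1\}\le C\delta^3\ell^{-4}(\log N)^K+CN^{-8}. \tag{S.8}$$

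Let $\chi_u$ be the continuous piecewise linear function that equals one on $[u,1]$ and vanishes outside $[0,2]$. Given a pattern and ordered times, define
$$H_0=1,\qquad H_l(v)=\chi_{r_l}(v-t_l)\quad(1\le l<k),\qquad H_k=0.$$
Give $H_0$ the *scale* $\ell$ and $H_l$ the scale $r_l$. We interpret a monomial of degree $d$ in the symbols $H_l$ as their symmetrized tensor product, a function of $d$ variables.

**Lemma 3.** *For each admissible pattern there are a quadratic form $U_2$ and a cubic form $U_3$ in $H_0,\dots,H_{k-1}$, with bounded coefficients that do not depend on the times, such that the following hold.*

*(i) In every monomial, the product of the scales is at least $\delta^2$.*

*(ii) If $t_{l+1}-t_l\ge r_l$ for all $l$, then $U_d(t_{i_1},\dots,t_{i_d})=0$ for distinct indices, and $U_2(t_i,t_i)+U_3(t_i,t_i,t_i)=1$ for every $i$.*

*Proof.* Put $\phi_i=H_{i-1}-H_i$, so that $\phi_i(t_j)=1\{i=j\}$ in the situation of (ii). In case (a), take $U_2=\sum_i\phi_i^2$ and $U_3=0$.

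In case (b), start from $(\phi_{l_0}+\phi_{l_0+1})^3=(H_{l_0-1}-H_{l_0+1})^3$. Repeatedly make the replacements
$$H_l^2\mapsto2H_lH_{l-1}-H_{l-1}^2\quad(1\le l<l_0),\qquad H_l^2\mapsto2H_lH_{l+1}-H_{l+1}^2\quad(l_0<l<k).$$
They move indices away from $l_0$, so the process ends after boundedly many steps. Call the result $U_3$. It does not contain $H_{l_0}$, and no $H_l$ with $l\ge1$ occurs twice in a monomial. The product of the scales in each monomial is thus at least $\ell^3\prod_{l\ne l_0}(r_l/\ell)\ge\delta^2$.

Each replacement subtracts a multiple of some $\phi_i^2$ with $i\notin\{l_0,l_0+1\}$. Hence
$$U_3=(\phi_{l_0}+\phi_{l_0+1})^3+\sum_{i\notin\{l_0,l_0+1\}}\phi_i^2V_i$$
for linear forms $V_i$. This vanishes on distinct triples, and its diagonal equals one at $t_{l_0}$ and $t_{l_0+1}$. The numbers $V_i(t_i)$ depend only on $k$ and $l_0$. Set
$$U_2=\sum_{i\notin\{l_0,l_0+1\}}\{1-V_i(t_i)\}\phi_i^2.$$
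Then (ii) holds. The form $U_2$ does not contain $H_{l_0}$, and all other scales are at least $\delta^2/\ell^2\ge\delta$. This completes (i). ∎

Write $\|\cdot\|_\gamma$ for the supremum norm plus the $\gamma$-Hölder seminorm on $B$. Call a state *small* if $\|f-1\|_\infty+\|A-\mathrm{Id}\|_\gamma\le C/\log N$.

**Lemma 4.** *There is a signed measure $\mu$ on small states, with total mass zero and total variation at most $N^{-\eta}(\log N)^C$, such that*
$$\int\mathcal M(\omega\omega',s)\,d\mu(\omega')=\Psi(t_1,\dots,t_k)\,\partial_s\mathcal M(\omega,s) \tag{S.9}$$
*for every $\omega$, $s$, $k\le K$, choice of times and choice of affine functions.*

*Proof.* Define
$$G_2=\begin{pmatrix}1&0&x_1&0\\0&1&x_2&0\\0&0&1&0\\0&0&0&1\end{pmatrix},\qquad G_3=\begin{pmatrix}1&0&x_1&-x_1x_3\\0&1&0&-x_2\\0&0&1&0\\0&0&x_3&1\end{pmatrix}.$$
Up to terms divisible by some $x_j^2$, direct multiplication gives
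$$G_dG_d^\top=\mathrm{Id}+(\text{terms linear in }x)+x_1\cdots x_dF,\qquad d=2,3. \tag{S.10}$$

Fix $1\le k\le K$, functions $\zeta_1,\dots,\zeta_k$ bounded by one, and nonzero Hölder functions $u_1,\dots,u_d$ that vanish at the endpoints of $B$. Consider
$$\omega'=\Big(z_0\Big\{1+\sum_{j=1}^kz_j\zeta_j\Big\},\ G_d(x_1u_1,\dots,x_du_d)\Big).$$
For any configuration of at most $K$ times, $\mathcal M(\omega\omega',s)$ is a polynomial of bounded degree in $(z,x)$. Its coefficient of $z_0^kz_1\cdots z_kx_1\cdots x_d$ is zero unless there are exactly $k$ times. In that case, by (S.10) and $AFA^\top=F$, the coefficient is
$$\Big\{\sum_\sigma\prod_j\zeta_j(t_{\sigma(j)})\Big\}\Big\{\sum_iD_i\prod_{e=1}^du_e(t_i)+\sum_{i_1,\dots,i_d\text{ distinct}}D_{i_1\dots i_d}\prod_{e=1}^du_e(t_{i_e})\Big\}. \tag{S.11}$$
Here $\sigma$ runs over permutations, and the numbers $D$ do not depend on $\zeta$ or $u$. Moreover, $D_i$ is the derivative of $\mathcal M(\omega,s)$ when its $i$th matrix moves in direction $F$. Thus $\partial_s\mathcal M=\sum_i\theta_B(t_i)D_i$.

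By Lagrange interpolation, this coefficient is a finite linear combination of values of the polynomial at points where $|z_0-1|$, $|z_j|$ and $|x_e|\|u_e\|_\gamma$ are at most $1/\log N$. Hence (S.11) is the integral of $\mathcal M(\omega\omega',s)$ against a signed measure on small states. That measure has mass zero and variation at most
$$(\log N)^C\prod_e\|u_e\|_\gamma. \tag{S.12}$$

For an admissible pattern and $d=2,3$, now consider the function
$$\prod_{l<k}\psi_{r_l}(t_{l+1}-t_l)\ U_d(v_1,\dots,v_d)\prod_{e=1}^d\theta_B(v_e)^{1/d}. \tag{S.13}$$
The Fourier transforms satisfy $\int|\hat\psi_u|\le C$ and $|\hat\chi_u(\xi)|\le C\min(1,|\xi|^{-1},u^{-1}\xi^{-2})$. For $N^{-10}\le u\le\ell$, it follows that
$$\int|\hat\chi_u(\xi)|(\ell^{-\gamma}+|\xi|^\gamma)\,d\xi\le Cu^{-\gamma}\log N.$$
Since $\gamma<\frac13$, the product of $(\theta_B/\epsilon)^{1/d}$ with a sine or cosine of frequency $\xi$ has $\gamma$-Hölder norm at most $C(\ell^{-\gamma}+|\xi|^\gamma)$.

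Apply Fourier inversion to every $\psi$ and $\chi$ in (S.13), and expand into sines and cosines. This represents (S.13) as a signed integral of products $\prod_j\zeta_j(t_j)\prod_eu_e(v_e)$ of the kind considered above. By Lemma 3(i), the absolute integral of $\prod_e\|u_e\|_\gamma$ is at most
$$\epsilon\delta^{-2\gamma}(\log N)^C=N^{-\eta}(\log N)^C.$$

Integrate the measures of (S.12) accordingly. Then sum over $d$, over $k$, and over the $O\{(\log N)^K\}$ admissible patterns. This defines $\mu$ and bounds its variation.

In the resulting integral of (S.11), only the permutation that orders the times contributes, because $\psi_u$ vanishes on $(-\infty,0]$. By Lemma 3(ii), the terms with distinct indices vanish and the remaining terms sum to $\Psi\sum_i\theta_B(t_i)D_i$. This is (S.9). ∎

**Positive priors.** Let $\lambda=\sum_{j=1}^K\mu^{*j}/j!$. It has mass zero and variation at most $N^{-\eta/2}$ for large $N$. The function $\mathcal M$ is a polynomial of degree at most $K$ in $s$. Iterating (S.9) and applying Taylor's formula therefore gives the exact identity
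$$\mathcal M(\Pi+\Pi*\lambda,0)=\mathcal M(\Pi,\Psi). \tag{S.14}$$

Fix an integer $R\ge8/\eta$. With the zeroth power equal to the point mass at the identity state, set
$$\Pi_1=\sum_{j=0}^R|\lambda|^{*j},\qquad\Pi_0=|\lambda|^{*0}+\sum_{j=0}^{R-1}|\lambda|^{*j}*(|\lambda|+\lambda).$$
Both measures are nonnegative, and
$$\Pi_0=\Pi_1+\Pi_1*\lambda-|\lambda|^{*R}*\lambda.$$
They have the same mass, which lies in $[1,2]$, and we normalize both by it. They are carried by products of at most $KR$ small states, so $\|f-1\|_\infty+\|A-\mathrm{Id}\|_\gamma=o(1)$ uniformly. For $k\le K$ and affine functions with bounded coefficients, (S.14) gives
$$|\mathcal M(\Pi_0,0)-\mathcal M(\Pi_1,1)|\le C\epsilon\,1\{\Psi<1\}+CN^{-4}. \tag{S.15}$$

**Assembly.** Under hypothesis $a\in\{0,1\}$, draw the states of all blocks independently from their priors $\Pi_a$, and take $s=a$. Embed the matrices $\Sigma_{\omega,a}-\mathrm{Id}$ of the first layer on nodes $(1,2,3,4)$ and those of the second layer on nodes $(1,2,5,6)$. Let $\Sigma$ be the identity plus their sum. Let $f$ be the product of the functions $f$ of the states, each extended by one outside its block.

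The pairs of nodes $(3,4)$ and $(5,6)$ are uncorrelated, so their contributions to the Schur complement add. Hence $\rho=a\sum_B\theta_B=a\theta_I$ exactly. Each matrix perturbation vanishes at the endpoints of its block and has Hölder norm $o(1)$, since also $\epsilon\ell^{-\gamma}\to0$. Moreover, $f=1+o(1)$. All concatenations therefore satisfy A1–A4 after normalization of $f$.

**Distance.** We pass from $a=0$ to $a=1$ one layer at a time, conditioning on the states of the other layer. The data on different blocks of the changing layer are then independent, and the law of the remaining data does not change.

On one block, let $\vartheta=2N\,dt\,p_0(dy)$, which has mass $2N\ell=o(1)$. The intensity relative to $\vartheta$ lies in $[\frac12,2]$. It equals the function $f$ of the block's state times an affine function of $\Sigma_{\omega,s}(t)$ with bounded coefficients. Let $\Delta_k$ be the difference between the two hypotheses in the expected $k$-fold product of this intensity. Use (S.8) and (S.15) for $k\le K$, and the bound $(8N\ell)^k$ for $k>K$. This gives
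$$\sup_k\|\Delta_k\|^2_{L_2(\vartheta^k)}\le C\epsilon^2\delta^3\ell^{-4}(\log N)^K+CN^{-8}. \tag{S.16}$$

A Poisson process with intensity $v\,d\vartheta$ has density $e^{-\int v\,d\vartheta}\prod_{i\le k}v(t_i,y_i)$ on $k$-point configurations, relative to $\vartheta^k/k!$. Both mixture densities are thus at least $c2^{-k}$. Expanding the exponential shows that their difference is
$$\sum_{j\ge0}\frac{(-1)^j}{j!}\int\Delta_{k+j}\,d\vartheta^j.$$
By the Cauchy–Schwarz inequality, its $L_2(\vartheta^k)$ norm is at most $e\sup_j\|\Delta_j\|_{L_2(\vartheta^j)}$. Summing over $k$ with weights $C2^k/k!$ bounds the $\chi^2$ divergence on the block by a constant times (S.16).

There are $O\{1/(J\ell)\}$ blocks in a layer. Squared Hellinger distance is bounded by the $\chi^2$ divergence and is subadditive over products. By (S.7), the squared Hellinger distance for changing one layer is at most
$$C\epsilon^2\delta^3J^{-1}\ell^{-5}(\log N)^K+o(1)\le CN^{(1-\nu)\eta}(\log N)^K+o(1)\to0.$$
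This bound is uniform in the states of the other layer. Averaging over them and applying the triangle inequality gives $\mathrm{TV}(Q_{I,0},Q_{I,1})\to0$, uniformly in $I$. Lemma 2 completes the proof. ∎
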